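# Class Fairness in Online Matching without Divisibility

Claude

*Autonomous unpublished manuscript*

## Abstract

In online class matching, agents with binary preferences are partitioned into classes, and each arriving item must be assigned immediately. For divisible items, water-filling gives a $(1-1/e)$-approximation of class envy-freeness and class proportionality, with half the optimal welfare. For indivisible items, the best fairness ratios previously published for non-wasteful randomized algorithms are $1/2$ and $0.593$, respectively.

We give a non-wasteful randomized algorithm for indivisible items that attains $1-1/e$ for both fairness notions, together with a $0.5435\ldots$ fraction of the optimal welfare. The guarantees hold in expectation against an oblivious adversary, for any number of classes. They can be obtained in polynomial time up to any fixed loss $\varepsilon>0$. The proportionality ratio is optimal. Subject to it, the welfare ratio is also optimal when the number of classes is unrestricted, even for divisible items.

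The main tool is a simulation theorem that converts a family of water-filling rules into integral algorithms with the same certified ratios. The classes divide the probability space of the Ranking algorithm in the way that they would have divided an item.

## 1 Introduction

Online bipartite matching has two classical optimal algorithms. Water-filling divides each item among the least loaded agents who like it [KP00]. Ranking fixes a random order of the agents and gives each item to the first available agent who likes it [KVV90]. Both are $(1-1/e)$-competitive, so randomness fully replaces divisibility when only the size of the matching matters.

**Class fairness.** Hosseini, Huang, Igarashi, and Shah [HHIS22] asked for matchings that are also fair to classes of agents, such as the communities served by a food bank. They introduced class envy-freeness (CEF) and class proportionality (CPROP) to online matching. Their Equal-Filling algorithm achieves $1-1/e$ for both with divisible items. Rounding it gives $0.593$-CPROP for indivisible items, with no known CEF guarantee. Both algorithms guarantee half the optimal utilitarian social welfare (USW).

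**The obstacle to using Ranking.** The same paper explains why the two direct uses of Ranking are problematic. One order over all agents favors large classes. Separate orders within classes create feedback, because a non-wasteful algorithm must let a class's ranks affect which items the class receives. Our approach is easiest to see on their example.

**Example 1.** One item is liked by the single agent of class 1 and by all $n$ agents of class 2. Ranking gives it to class 1 with probability $1/(n+1)$.

Instead, give the agents independent uniform ranks in $(0,1]$, and let each class $i$ raise a *cursor* $t_i$ from 0 to 1. The first agent reached by a cursor receives the item. If the cursors move so that $1-t_1=(1-t_2)^n$, the two classes accumulate probability of winning at the same speed, and each wins with probability $1/2$.

In general, we move the cursors according to the *distribution* of the run so far, and never according to the realized ranks. This preserves the monotonicity on which Ranking depends, while giving us control over the classes' shares. We use it to answer the following questions.

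> *Can the fairness guarantees of water-filling be achieved with indivisible items? How much welfare is compatible with the optimal proportionality guarantee?*

### 1.1 Our Results

For $\alpha\in(0,1-1/e]$, define
$$
\Gamma(\alpha)=1-e^{\theta-1},\qquad\text{where }\theta>0\text{ is the solution of }\ \theta+\alpha e^{\theta}=\ln\frac1{1-\alpha}. \tag{1}
$$
Then $\Gamma(1-1/e)=0.5435\ldots$, and $\Gamma(\alpha)\to1-1/e$ as $\alpha\to0$. All ratios of randomized algorithms are in expectation against an oblivious adversary.

- **Simulation.** We define *level rules*, which divide items using only water levels and their history. Their guarantees, when certified by the vertex covers of Section 3.1, carry over to indivisible items (Theorem 1 and Proposition 1).
- **Fairness with efficiency.** For every $\alpha\in(0,1-1/e]$ and any number of classes, a non-wasteful randomized algorithm for indivisible items is simultaneously $\alpha$-CEF, $\alpha$-CPROP, and $\Gamma(\alpha)$-USW (Theorem 2).
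- **Impossibility.** No $(1-1/e)$-CPROP algorithm beats $\Gamma(1-1/e)$ for welfare when the number of classes is unrestricted. No constant CPROP ratio is compatible with $(1-1/e)$-USW. Both statements hold even for divisible items (Theorem 3).

Hosseini et al. asked whether fairness is compatible with a welfare ratio above $1/2$, ideally $1-1/e$. Our results show that $1/2$ can be beaten without giving up any of Equal-Filling's fairness, and they determine both endpoints of the trade-off between CPROP and USW. We do not prove that the intermediate values of $\Gamma$, or the CEF ratio, are optimal.

| Source | Items | CEF | CPROP | USW |
|---|---|---|---|---|
| [HHIS22] | divisible | $1-1/e$ | $1-1/e$ | $1/2$ |
| [BS26] | divisible | $1-e^{-\gamma}$ | – | $1-\frac{e^{\gamma-1}}{1+\gamma}$ |
| [HHIS22] | indivisible | – | $0.593$ | $1/2$ |
| [HJSSS24] | indivisible | $1/2$ | $1/2$ | $1/2$ |
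| [BS26] | indivisible | $\gamma/2$ | – | $1-\frac{e^{\gamma-1}}{1+\gamma}$ |
| **Theorem 2** | indivisible | $1/2$ | $1/2$ | $0.5827$ |
| **Theorem 2** | indivisible | $1-1/e$ | $1-1/e$ | $0.5435$ |

*Table 1: Simultaneous guarantees. Here $\gamma\in[0,1]$, and a dash means that the cited theorem states no guarantee.*

### 1.2 Related Work

**Online matching.** We use the monotonicity and critical-rank arguments from the analysis of Ranking by Devanur, Jain, and Kleinberg [DJK13]. Arbitrary fractional matchings cannot be rounded online without loss. Buchbinder, Naor, and Wajc [BNW23] identify constraints under which they can. The $0.593$ guarantee of [HHIS22] uses rounding by online correlated selection. We do not round a separately computed fractional matching. Our fractional rule takes its input from Ranking itself.

**Fair division.** The class valuations used here come from Benabbou et al. [BCEZ19]. The cursor process is inspired by the simultaneous eating algorithm of Bogomolnaia and Moulin [BM01]. In our case, the objects being eaten are realizations of the ranks.

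**Fairness in online matching.** Hajiaghayi et al. [HJSSS24] gave the first non-wasteful randomized algorithm with a constant CEF ratio. Borst and Springer [BS26] first combined constant CEF with welfare above $1/2$, by enforcing equal treatment only below a threshold. We borrow that threshold, and our impossibility proofs build on their two-phase construction. Their welfare ratio falls to $1/2$ at their best fairness ratio. At every positive CEF ratio, our welfare guarantee exceeds even their guarantee for divisible items (Remark 2).

## 2 Model

We use the model of [HHIS22]. A bipartite graph joins a set $N$ of agents to a set $M$ of items, and an agent *likes* the items adjacent to it. The agents are partitioned into known classes $N_1,\dots,N_k$. We write $\mathbf 1[\cdot]$ for an indicator.

**Matching.** A matching $X=(x_{a,o})$ is a nonnegative matrix whose row and column sums are at most 1. It is *indivisible* if its entries are 0 or 1. The bundle of class $i$ is $Y_i=(\sum_{a\in N_i}x_{a,o})_{o\in M}$, which we treat as a set when $X$ is indivisible.

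**Class valuations.** The *load* of an agent is the amount of liked items that it receives. The value $V_i(X)$ is the total load of $N_i$. For $y\in[0,1]^M$, the optimistic value $V_i^*(y)$ is the size of a maximum fractional matching along edges between $N_i$ and $M$, where item $o$ has capacity $y_o$.

### 2.1 Solution Concepts

The proportional share of class $i$ is $\mathsf{prop}_i=\max_X\min_jV_i^*(Y_j(X))$, where $X$ ranges over divisible matchings. Since $V_i^*$ is concave and monotone,
$$
\mathsf{prop}_i\le \mathsf{share}_i:=V_i^*(1/k,\dots,1/k).
$$
Let $\mathsf{usw}(X)=\sum_iV_i(X)$, and let $\mathsf{OPT}$ be its maximum.

**Definition 1.** An algorithm with output $X$ is

- $\alpha$-CEF if $\mathbb E[V_i(X)]\ge\alpha\,\mathbb E[V_i^*(Y_j)]$ for all $i,j$;
- $\alpha$-CPROP if $\mathbb E[V_i(X)]\ge\alpha\,\mathsf{prop}_i$ for all $i$;
- $\beta$-USW if $\mathbb E[\mathsf{usw}(X)]\ge\beta\,\mathsf{OPT}$.

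Each condition is required on every instance. An algorithm for indivisible items is *non-wasteful* (NW) if it never discards an item that an unmatched agent likes.

### 2.2 Online Model

Items arrive one at a time, reveal their edges, and are assigned irrevocably. The graph and arrival order are fixed independently of the algorithm's random choices. The number of items is unknown to the algorithm, so all guarantees hold after every arrival.

## 3 Randomized Algorithms for Indivisible Items

### 3.1 Level Rules

Fix a positive integer $L$, and let $q=1+1/L$. The reader may think of a class as being at level $\ell$ when its least loaded agent who likes the current item has load about $\ell/L$.

A *level rule* is a deterministic procedure that works in rounds. In round $s$ it receives a size $\delta_s>0$ and levels $\ell_{1,s},\dots,\ell_{k,s}\in\{0,\dots,L\}$, not all equal to $L$. Using these and the earlier rounds, it returns shares $z_{i,s}\ge0$ such that $\sum_iz_{i,s}=\delta_s$, and $z_{i,s}=0$ whenever $\ell_{i,s}=L$.

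For a finite sequence of rounds and nonnegative numbers $w=(w_s)$, define
$$
\begin{aligned}
\mathsf{val}_i&=\sum_s z_{i,s},\\
\mathsf{cov}_i(w)&=\min_{r_1\le r_2\le\cdots}\ \sum_s\Big(Lz_{i,s}\mathbf 1[\ell_{i,s}=r_s]+w_s\mathbf 1[\ell_{i,s}\le r_s]\Big),\\
\mathsf{cov}&=\min_{r}\ \sum_s\Big(L\sum_i z_{i,s}\mathbf 1[\ell_{i,s}=r]+\delta_s\mathbf 1[\min_i\ell_{i,s}\le r]\Big).
\end{aligned}
$$
The thresholds $r_s$ and $r$ range over $\{0,\dots,L-1\}$. The last two expressions describe vertex covers. The first term counts agents that cross the threshold, and the second counts items assigned at or below it. In $\mathsf{cov}_i$ the threshold may rise over time, which will matter in Section 4.

**Definition 2.** For $\alpha,\beta\in[0,1]$, a level rule is *$(\alpha,\beta)$-good* if, for every finite sequence of rounds and all $i,j$,
$$
\mathsf{val}_i\ge\alpha\,\mathsf{cov}_i(z_j),\qquad
\mathsf{val}_i\ge\alpha\,\mathsf{cov}_i(\delta/k),\qquad
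\sum_i\mathsf{val}_i\ge\beta\,\mathsf{cov}.
$$
Here $z_j=(z_{j,s})_s$ and $\delta/k=(\delta_s/k)_s$.

We will repeatedly use the geometric sum
$$
q^{\ell-K}+\frac1L\sum_{r=\ell}^{K-1}q^{r-K}=1\qquad(0\le\ell\le K). \tag{2}
$$

### 3.2 Algorithm Cursor-Ranking

**Algorithm description.** Every agent $a$ draws an independent uniform rank $y_a\in(0,1]$ once. When an item $o$ arrives, every class $i$ starts with cursor $t_i=0$.

A *move* raises the cursor of one class $i$. If $o$ is still unmatched, and an unmatched agent of $N_i$ who likes $o$ has rank at most the new cursor, then $o$ goes to the lowest-ranked such agent. Ties are broken in a fixed order. The *mass* of a move is the unconditional probability, over all ranks, that $o$ is matched in that move.

> **Algorithm 1: Cursor-Ranking** (given a level rule and $\varepsilon>0$)
>
> When the $m$-th item arrives, set all cursors to 0 and let $\delta=\varepsilon/(2kL^2m^2)$. While some cursor is below 1, perform the following round.
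>
> 1. Give the rule the size $\delta$ and the levels $\ell_i=\lfloor Lt_i\rfloor$. Receive shares $z_1,\dots,z_k$.
> 2. For $i=1,\dots,k$, move $t_i$ to the least value in $[t_i,1]$ for which the move has mass $z_i$. If there is no such value, move it to 1.

The rule keeps its state between items. The loop continues even after the item has been matched in the realized run. By induction, **the sequence of moves depends on the instance but not on the realized ranks**.

The mass of a move is continuous and nondecreasing in the new cursor, and is zero if the cursor stays in place. Hence each move has mass at most $z_i$, with equality unless the cursor is raised to 1.

Call a round *regular* if no level changes during it. In a regular round all masses equal their targets, so they sum to $\delta$. An item therefore has at most $1/\delta$ regular rounds. It has at most $kL$ irregular rounds, so the loop terminates. Numbering the rounds consecutively across items, we have
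$$
\sum_{s\text{ irregular}}\delta_s\le\sum_{m\ge1}\frac{\varepsilon}{2Lm^2}\le\frac{\varepsilon}{L}. \tag{3}
$$

**Lemma 1.** For each agent $a\in N_i$ there are *critical ranks* $0=\tau_a^0\le\tau_a^1\le\cdots\le1$, depending only on the other agents' ranks, with the following properties.

1. Almost surely, $a$ is matched in round $s$ if and only if $\tau_a^{s-1}<y_a\le\tau_a^s$.
2. Suppose that $a$ likes $o$, and $o$ is still unmatched after one of its rounds $s$. Then $\tau_a^s\ge t$, where $t$ is the cursor of class $i$ after that round. This holds whatever the value of $y_a$.

*Proof.* Given the ranks, each item orders its neighbors by the move that first reaches them, then by rank, and then by the tie-breaking order. It chooses its first unmatched neighbor in this order.

Compare the actual run with the run that has the same moves but with $a$ deleted. The two runs agree until $a$ is matched. Moreover, at every arrival, each agent unmatched in the run without $a$ is unmatched in the actual run. This follows by induction: if the actual run chooses an agent available in both runs, the other run chooses the same agent. Consequently, every item is matched at least as early in the actual run as in the run without $a$.

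Fix the other ranks. Let $\tau_a^s$ be the supremum of the values of $y_a$ for which $a$ is matched by the end of round $s$, or 0 if there are none. Suppose $a$ is matched to $o$, and lower $y_a$. Then either $a$ is matched to an earlier item, or $o$ sees the same available agents, with $a$ reached no later and still first. The set of such values is therefore closed downward, which proves part 1.

For part 2, assume $t>0$. Item $o$ is also unmatched after round $s$ in the run without $a$. Now give $a$ rank $t$. Either $a$ is matched before $o$ arrives, or it is the only available neighbor of $o$ reached by the end of round $s$. In both cases $a$ is matched by then, so $\tau_a^s\ge t$. ∎

The critical ranks will serve as water levels. Part 2 holds in every realization, so they give a vertex cover in every realization. This lets us bound $V_i^*(Y_j)$ even though $Y_j$ depends on the ranks of class $i$.

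**Theorem 1.** With an $(\alpha,\beta)$-good level rule, Cursor-Ranking is non-wasteful and satisfies, for all $i,j$,
$$
\begin{aligned}
\mathbb E[V_i(X)]&\ge\alpha\,\mathbb E[V_i^*(Y_j)]-2\varepsilon,\\
\mathbb E[V_i(X)]&\ge\alpha\,\mathsf{share}_i-2\varepsilon,\\
\mathbb E[\mathsf{usw}(X)]&\ge\beta\,\mathsf{OPT}-2\varepsilon.
\end{aligned}
$$

*Proof.* **NW.** All cursors reach 1, so every item with an available neighbor is matched.

**Values.** Masses equal shares in regular rounds. By (3),
$$
\mathbb E[V_i(X)]\ge\mathsf{val}_i-\varepsilon,\qquad
\mathbb E[\mathsf{usw}(X)]\ge\sum_i\mathsf{val}_i-\varepsilon. \tag{4}
$$

**A random vertex cover.** Fix a class $i$ and thresholds $r_1\le r_2\le\cdots$. Draw $\xi$ uniformly from $(0,1)$, independently of the ranks, and put $h_s=(r_s+\xi)/L$. Define
$$
\begin{aligned}
A_i&=\{a\in N_i:\tau_a^s\ge h_s\text{ for some round }s\},\\
O_i&=\{o\in M:o\text{ is matched, to any class, in a round }s\text{ with }\ell_{i,s}\le r_s\}.
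\end{aligned}
$$
We claim that $A_i\cup O_i$ covers every edge $(a,o)$ with $a\in N_i$. If $o$ is never matched, Lemma 1 gives $\tau_a^s=1$ after the last round of $o$, so $a\in A_i$. Otherwise, suppose $o\notin O_i$ is matched in round $s$. Then $\ell_{i,s}\ge r_s+1\ge1$, so round $s-1$ also belongs to $o$. Lemma 1 gives
$$
\tau_a^s\ge\tau_a^{s-1}\ge\ell_{i,s}/L\ge h_s,
$$
and again $a\in A_i$.

Next we bound the size of $A_i$. Since $h_s$ is positive and nondecreasing, the first round $s$ with $\tau_a^s\ge h_s$ satisfies $\tau_a^{s-1}<h_s\le\tau_a^s$. Let $I_r=[r/L,(r+1)/L)$. Both $\xi$ and $y_a$ are independent of the critical ranks of $a$. Hence
$$
\Pr[\tau_a^{s-1}<h_s\le\tau_a^s]
=L\Pr[a\text{ is matched in round }s\text{ and }y_a\in I_{r_s}].
$$
The sum of the right side over $a\in N_i$ is at most $Lz_{i,s}$. An agent matched in a move has rank between the old and new cursors. In a regular round, the sum is therefore zero unless $\ell_{i,s}=r_s$. This gives
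$$
\mathbb E|A_i|\le L\sum_sz_{i,s}\mathbf 1[\ell_{i,s}=r_s]+L\sum_{s\text{ irregular}}z_{i,s}. \tag{5}
$$
By (3), the last term is at most $\varepsilon$, even when summed over all classes.

**CEF.** In every realization, $V_i^*(Y_j)\le|A_i|+|O_i\cap Y_j|$. Also,
$$
\mathbb E|O_i\cap Y_j|\le\sum_sz_{j,s}\mathbf 1[\ell_{i,s}\le r_s].
$$
Adding (5) and minimizing over the thresholds gives $\mathbb E[V_i^*(Y_j)]\le\mathsf{cov}_i(z_j)+\varepsilon$.

**CPROP.** Similarly, $\mathsf{share}_i\le|A_i|+|O_i|/k$ and $\mathbb E|O_i|\le\sum_s\delta_s\mathbf 1[\ell_{i,s}\le r_s]$. Thus $\mathsf{share}_i\le\mathsf{cov}_i(\delta/k)+\varepsilon$.

**USW.** Use one constant threshold $r$ for all classes. Then $\bigcup_i(A_i\cup O_i)$ covers the whole graph, and
$$
\mathbb E\Big|\bigcup_iO_i\Big|\le\sum_s\delta_s\mathbf 1[\min_i\ell_{i,s}\le r].
$$
Thus $\mathsf{OPT}\le\mathsf{cov}+\varepsilon$.

Combining these three bounds with (4) and Definition 2 proves the theorem. ∎

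A limiting argument removes the errors, and sampling makes the algorithm efficient. The proof of the next proposition is in Appendix A. Running times count arithmetic operations and uniform random draws at unit cost.

**Proposition 1.** Let $\alpha>0$. Suppose that for every $L$ there is an $(\alpha_L,\beta_L)$-good level rule, where $\alpha_L\to\alpha$ and $\beta_L\to\beta$. Then some non-wasteful randomized algorithm for indivisible items is $\alpha$-CEF, $\alpha$-CPROP, and $\beta$-USW. If each rule runs in polynomial time, the three ratios can be attained in polynomial time up to any fixed positive loss.

The simplest rule already recovers the guarantees of Equal-Filling.

**Corollary 1.** Some non-wasteful randomized algorithm for indivisible items is $(1-1/e)$-CEF, $(1-1/e)$-CPROP, and $1/2$-USW.

*Proof.* Split $\delta_s$ equally among the classes with level below $L$. Let $w$ be $z_j$ or $\delta/k$. Then $w_s\le z_{i,s}$ whenever $\ell_{i,s}<L$. As in the analysis of Equal-Filling, multiply the cover bound for each constant threshold $r$ by $q^{r-L}/L$, and sum. By (2),
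$$
(1-q^{-L})\,\mathsf{cov}_i(w)\le\mathsf{val}_i.
$$
The rule is thus $(1-q^{-L},0)$-good, and Proposition 1 applies. Every maximal matching is $1/2$-USW. ∎

## 4 Fairness Together with Efficiency

Equal splitting keeps serving a heavily loaded class even when further items cannot increase its envy or its proportional share. We now measure that increase and give the class only what is needed to cover it.

### 4.1 The Rule Capped-Split

Fix $1\le K\le L$. We work with vectors indexed by $r\in\{0,\dots,K-1\}$. Define
$$
B_\ell(r)=L\,\mathbf 1[r=\ell]+\mathbf 1[r\ge\ell],\qquad
F(f)=\frac1L\sum_{r=0}^{K-1}q^{r-K}f(r).
$$
By (2), $F(B_\ell)=1$ for $\ell<K$. For $\ell\ge K$ we have $B_\ell=0$.

**Rule description.** Each class keeps a table $C_i$, initially zero, with the convention $C_i(-1)=\infty$. The entry $C_i(r)$ will bound the cost of a cover whose thresholds have not passed $r$. A round at level $\ell$ adds nothing to a cover whose threshold is below $\ell$, so we may cap the entries from $\ell$ onward at $C_i(\ell-1)$.

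> **Algorithm 2: Capped-Split** (one round, with size $\delta$ and levels $\ell_1,\dots,\ell_k$)
>
> 1. For $w\ge0$, let $\Delta_i^w(r)=\min\{wB_{\ell_i}(r),\ C_i(\ell_i-1)-C_i(r)\}$ if $\ell_i\le r<K$, and $\Delta_i^w(r)=0$ otherwise. The *demand* of class $i$ is $d_i(w)=F(\Delta_i^w)$.
> 2. Choose a *leader* $i^*$ of minimum level. Find $w$ with $w+\sum_{i\ne i^*}d_i(w)=\delta$.
> 3. Return $z_{i^*}=w$, and $z_i=d_i(w)$ for $i\ne i^*$.
> 4. Set $C_i\leftarrow C_i+\Delta_i^w$ for every class, including the leader.

Every table stays nonincreasing in $r$. Indeed, the entries below $\ell_i$ are unchanged, and the others become
$$
\min\{C_i(r)+wB_{\ell_i}(r),\ C_i(\ell_i-1)\}. \tag{6}
$$
It follows that $\Delta_i^w\ge0$ and $0\le d_i(w)\le w$. The demands are continuous and nondecreasing in $w$, so step 2 has a unique solution. That solution satisfies
$$
w\ge\delta/k,\qquad d_i(w)\le z_i\le w\quad\text{for all }i. \tag{7}
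$$
A class at level $L$ has zero demand and is not the leader. Hence Capped-Split is a level rule. The equation for $w$ is piecewise linear with $O(kL)$ pieces, so it can be solved in polynomial time.

**Lemma 2.** Each update $\Delta_i^w$ is a nonnegative linear combination of the vectors $B_r$ with $\ell_i\le r<K$.

*Proof.* The vectors $B_0,\dots,B_{K-1}$ form a triangular basis. If $f=\sum_rc_rB_r$, then
$$
f(r+1)-f(r)=(L+1)c_{r+1}-Lc_r. \tag{8}
$$
Take $f=\Delta_i^w$ and $\ell=\ell_i$. We may assume $\ell<K$. Then $c_r=0$ for $r<\ell$, and $c_\ell=f(\ell)/(L+1)\ge0$.

For $r\ge\ell$, the function $b(r)=C_i(\ell-1)-C_i(r)$ is nonnegative and nondecreasing. If $\ell+1<K$, then
$$
c_\ell=\min\{w,\ b(\ell)/(L+1)\}\le\min\{w,\ b(\ell+1)\}=f(\ell+1).
$$
By (8), $(L+1)c_{\ell+1}=f(\ell+1)-c_\ell\ge0$. For $r>\ell$, the function $f(r)=\min\{w,b(r)\}$ is nondecreasing, so (8) shows inductively that the remaining coefficients are nonnegative. ∎

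**Theorem 2.** For every $\alpha\in(0,1-1/e]$ and any number of classes, there is a non-wasteful randomized online algorithm for indivisible items that is $\alpha$-CEF, $\alpha$-CPROP, and $\Gamma(\alpha)$-USW. For fixed $\alpha$, these ratios can be attained in polynomial time up to any fixed positive loss.

*Proof.* Let $J$ be the least nonnegative integer such that
$$
K-J\le(L+1)\,q^J(1-q^{-K}). \tag{9}
$$
Note that $J\le K$. Put $\kappa=q^{J-L}$. We show that Capped-Split is $(1-q^{-K},\,1-\kappa)$-good. Write $w_s$ and $d_{i,s}$ for the value of $w$ and the demand of class $i$ in round $s$.

**CEF and CPROP.** We claim that, at all times and for each $r<K$, some nondecreasing sequence of thresholds $r_s\le r$ satisfies
$$
\sum_sw_sB_{\ell_{i,s}}(r_s)\le C_i(r).
$$
This follows by induction over the rounds. Extending the sequence for $r$ by the threshold $r$ adds $wB_{\ell_i}(r)$, which is zero if $r<\ell_i$. If $1\le\ell_i\le r$, we may instead extend the sequence for $\ell_i-1$ by the threshold $\ell_i-1$, at no cost. These are the two options in (6).

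By (7), both $\mathsf{cov}_i(z_j)$ and $\mathsf{cov}_i(\delta/k)$ are therefore at most $C_i(K-1)$. Since $F$ is linear and $C_i$ is nonincreasing,
$$
\mathsf{val}_i\ge\sum_sd_{i,s}=F(C_i)\ge(1-q^{-K})\,C_i(K-1).
$$
This proves both fairness conditions.

**USW.** For $0\le r<L$, put
$$
\rho_r=\frac{q^{r-L}}{L}\mathbf 1[r\ge J],\qquad
P_r=\sum_{r'=r}^{L-1}\rho_{r'},\qquad
D_r=L\rho_r-\kappa.
$$
By (2), $P_r\le P_0=1-\kappa$ and $L\rho_r+P_r\le1$. The sequence $D_r$ is nondecreasing. It is negative for $r<J$ and nonnegative for $r\ge J$.

Let $m_s=\min_i\ell_{i,s}$. Weighting the cover with threshold $r$ by $\rho_r$ gives
$$
(1-\kappa)\,\mathsf{cov}\le\sum_s\ \sum_{i:\,\ell_{i,s}<L}z_{i,s}\big(L\rho_{\ell_{i,s}}+P_{m_s}\big).
$$
Split each share into the demand $d_{i,s}$ and the excess $z_{i,s}-d_{i,s}$. Only the leader has an excess. Its level is $m_s$, so the excess has coefficient at most 1. Each demand has coefficient at most $1+D_{\ell_{i,s}}$. Hence
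$$
(1-\kappa)\,\mathsf{cov}\le\sum_i\mathsf{val}_i+\sum_i\ \sum_{s:\,\ell_{i,s}<K}d_{i,s}D_{\ell_{i,s}}. \tag{10}
$$

We show that the last sum is nonpositive for each class $i$. Write its final table as $C_i=\sum_{r<K}c_rB_r$. By Lemma 2, round $s$ adds nonnegative amounts to the coefficients, and only at indices $r\ge\ell_{i,s}$. These amounts total $d_{i,s}$, because $F(B_r)=1$. As $D_r$ is nondecreasing,
$$
\sum_{s:\,\ell_{i,s}<K}d_{i,s}D_{\ell_{i,s}}\le\sum_{r<K}c_rD_r.
$$
Since $C_i$ is nonincreasing, (8) shows that $q^rc_r$ is nonincreasing. Let $\lambda=q^Jc_J\ge0$ if $J<K$, and $\lambda=0$ otherwise. Then $c_r\ge\lambda q^{-r}$ for $r<J$, and $c_r\le\lambda q^{-r}$ for $r\ge J$. The signs of $D_r$ and (9) now give
$$
\sum_{r<K}c_rD_r\le\lambda\sum_{r<K}q^{-r}D_r
=\lambda q^{-L}\Big(K-J-(L+1)q^J(1-q^{-K})\Big)\le0.
$$
Together with (10), this proves the welfare condition.

**Parameters.** Let $\gamma=\ln\frac1{1-\alpha}\in(0,1]$ and $K=\lceil\gamma L\rceil$. As $L\to\infty$, we have $1-q^{-K}\to\alpha$. Dividing (9) by $L$ shows that $J/L$ tends to the unique solution $\theta$ of $\gamma-\theta=\alpha e^\theta$. Thus $1-\kappa\to\Gamma(\alpha)$, and Proposition 1 completes the proof. ∎

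**Remark 1.** The expected matching of a randomized algorithm defines a deterministic online algorithm for divisible items, with the same CPROP and USW ratios. These two guarantees of Theorem 2 therefore hold in that model too.

**Remark 2.** At CEF ratio $\alpha=1-e^{-\gamma}$, the divisible algorithm of [BS26] has welfare ratio $1-e^{\gamma-1}/(1+\gamma)$. To compare, put $x=\gamma-\theta>0$. Equation (1) gives $e^\theta=x+e^{-x}$, so $\theta\le x+e^{-x}-1<e^x-1-x$. Thus $1+\gamma<e^{\gamma-\theta}$, which says that $\Gamma(\alpha)$ is strictly larger.

### 4.2 Impossibility Results

With one class, the CPROP ratio is the usual competitive ratio, so it cannot exceed $1-1/e$ [KVV90, KP00]. We now bound the welfare that can accompany it.

**Theorem 3.** The following statements hold for all online algorithms, including randomized and wasteful algorithms for divisible items.

1. No algorithm for arbitrarily many classes is both $(1-1/e)$-CPROP and $\beta$-USW for a constant $\beta>\Gamma(1-1/e)$.
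2. Even with two classes, no algorithm is both $\alpha$-CPROP for a constant $\alpha>0$ and $(1-1/e)$-USW.

By Remark 1, it suffices to consider deterministic algorithms for divisible items. We use a version of the standard upper-triangular construction (compare [KP00, BS26]), proved in Appendix B.

**Lemma 3.** Let $S$ be a set of agents with current loads $(x_a)_{a\in S}$ under a deterministic algorithm. There is a sequence of $|S|$ further items that can be perfectly matched to $S$, but on which the algorithm gains at most
$$
|S|-\sum_{a\in S}e^{x_a-1}+O(\sqrt{|S|}).
$$

*Proof of Theorem 3.* **Optimal CPROP.** Put $c=1-1/e$, and let $\theta$ solve $\theta+ce^\theta=1$. Take $k=n+1$ classes: $n$ *ordinary* classes with $n$ agents each, and one *large* class with $kn$ agents. We use one instance to determine the algorithm's behavior, and a second to exploit it.

The first instance has $n$ batches of $k$ items. All ordinary agents start *active*. Each batch is liked by the large class and by all active agents. After each batch, a least loaded active agent of each ordinary class retires.

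The proportional share of an ordinary class is $n$. To see this, give every class one item of each batch. An ordinary class can use all of any such bundle, by matching the item of batch $b$ to its $b$-th retired agent.

Let $x_b$ be the average load of the agents retired after batch $b$. This sequence is nondecreasing. The supply of items and $c$-CPROP give, respectively,
$$
\sum_{s\le b}x_s+(n-b)x_b\le\frac{bk}{n},\qquad\sum_{b\le n}x_b\ge cn.
$$
By Helly's selection theorem, the functions $t\mapsto x_{\lceil tn\rceil}$ converge pointwise, along a subsequence of $n\to\infty$, to a nondecreasing function $x:(0,1]\to[0,1]$. Put $A(t)=\int_0^tx$. By dominated convergence,
$$
A(t)+(1-t)x(t)\le t,\qquad A(1)\ge c.
$$
The first inequality says that, almost everywhere,
$$
\Big(\frac{A(t)}{1-t}\Big)'\le\frac{t}{(1-t)^2}. \tag{11}
$$
Integrating over $(0,c)$ gives $A(c)\le c-1/e$. On the other hand, $A(1)\ge c$ and $x\le1$ give $A(c)\ge c-1/e$. So (11) is an equality almost everywhere on $(0,c)$. On that interval $A(t)=t+(1-t)\ln(1-t)$, and by monotonicity
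$$
x(t)=-\ln(1-t)\qquad(0<t<c).
$$

The second instance consists of the first $T=\lfloor cn\rfloor$ batches, followed by the items of Lemma 3. Let $t_0=1-e^{-\theta}<c$. We apply the lemma to the set $S$ of ordinary agents still active after $\lfloor t_0n\rfloor$ batches.

Along our subsequence, $x_T\to1$ by monotonicity. By Jensen's inequality across the ordinary classes, the loads after batch $T$ satisfy
$$
\begin{aligned}
\frac1{n^2}\sum_{a\in S}e^{x_a-1}
&\ge\frac1n\sum_{\lfloor t_0n\rfloor<b\le T}e^{x_b-1}+\frac{n-T}{n}e^{x_T-1}\\
&\longrightarrow\int_{t_0}^{c}\frac{dt}{e(1-t)}+\frac1e=\frac{2-\theta}{e}.
\end{aligned}
$$
An optimal matching gives the batches to the large class and the remaining items to $S$. Thus $\mathsf{OPT}=kT+|S|=n^2(c+e^{-\theta}+o(1))$. The algorithm gains at most $kT$ from the batches. By Lemma 3, its welfare ratio is at most
$$
1-\frac{2-\theta}{e(c+e^{-\theta})}+o(1)=1-e^{\theta-1}+o(1),
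$$
because $2-\theta=1+ce^\theta$. The limit is $\Gamma(c)$.

**Optimal USW.** Take a small class with $n$ agents and a large class with $Rn$ agents, where $R=\lceil16/\alpha^2\rceil$. Present $2n$ items that everyone likes. The small class has proportional share $n$, and the instance could end here. Its total load is therefore at least $\alpha n$, and the sum of its squared loads is at least $\alpha^2n$.

Let $W\le2n$ be the total load of all agents. The $2n$ least loaded agents of the large class have total load at most $4n/R\le\alpha^2n/4$. Apply Lemma 3 to the set $S$ of all other agents. Then $\mathsf{OPT}=(R+1)n$. Using $e^x\ge1+x+x^2/2$ for $x\ge0$,
$$
\begin{aligned}
\mathsf{OPT}-\mathsf{usw}(X)
&\ge2n-W+\frac1e\Big((R-1)n+W-\frac{\alpha^2n}{4}+\frac{\alpha^2n}{2}\Big)-o(n)\\
&\ge\frac{\mathsf{OPT}}{e}+\frac{\alpha^2n}{4e}-o(n).
\end{aligned}
$$
For large $n$, the welfare ratio is below $1-1/e$. ∎

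## 5 Discussion

Randomization recovers the fairness ratios of Equal-Filling for indivisible items. Moreover, with an unrestricted number of classes, the best welfare ratio compatible with optimal class proportionality is $0.5435\ldots$ whether or not the items can be divided.

Several questions remain. What is the exact trade-off between CPROP and USW between its endpoints, or for a fixed number of classes? By Theorem 1, any better level rule would immediately give a better algorithm for indivisible items. Can every pair of CPROP and USW ratios that is achievable with divisible items be approached by level rules? If so, the two models have the same trade-off throughout. Finally, it would be useful to combine our guarantees in expectation with approximate envy-freeness up to one item in every realization.

## Appendix

### A Omitted Material from Section 3

*Proof of Proposition 1.* **Exact ratios.** Fix the agents and classes. An instance is a finite sequence $\sigma$ of subsets of $N$, so there are countably many instances. A randomized online algorithm defines a distribution $\mu_\sigma$ on the finitely many indivisible matchings of each $\sigma$. These distributions are consistent under restriction to prefixes. Conversely, any consistent family defines an online algorithm, which samples each decision conditionally on its earlier decisions.

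Run Cursor-Ranking with the $L$-th rule and $\varepsilon=1/L$. By a diagonal argument, there is a subsequence of values of $L$ along which $\mu_\sigma$ converges for every $\sigma$. The limit is consistent and is supported on non-wasteful matchings. The inequalities of Theorem 1 are linear in $\mu_\sigma$, so the limit has the claimed ratios.

**Polynomial time.** Fix $L$ so that $\alpha_L>0$ and both ratios are within half the allowed loss of their limits. We replace exact masses by estimates. For the $m$-th item, with $\delta$ as in Algorithm 1, let
$$
R=\lceil2/\delta\rceil+kL,\qquad\zeta=\frac{\delta}{kR}.
$$

Consider a move of class $i$ with target $z_i>0$, given all earlier moves. Let $Z$ be the lowest rank of an available neighbor of the item in $N_i$. Set $Z=2$ if there is none, or if the item is already matched. Moving the cursor to $t\in[t_i,1]$ has mass $p(t)=\Pr[Z\le t]$.

We sample $Z$ by replaying the earlier moves with fresh ranks. With $Q$ samples, the empirical distribution function is uniformly within $\zeta$ of the true one, except with probability at most $2e^{-2Q\zeta^2}$ [Mas90]. Move the cursor to the least $t\le1$ at which the empirical function reaches $z_i$, or to 1 if there is none. If the estimate is accurate, continuity of $p$ gives $p(t)\le z_i+\zeta$. Also $p(t)\ge z_i-\zeta$ unless $t=1$.

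With accurate estimates, each regular round has mass at least $\delta-k\zeta\ge\delta/2$, so the item needs at most $R$ rounds. If the loop has not ended after $R$ rounds, we move all cursors to 1. The algorithm is thus always non-wasteful. A polynomial $Q$ makes the failure probability for the $m$-th item at most $\varepsilon/(2m^2|N|)$.

The moves are independent of the real ranks, so we may condition on them. If all estimates are accurate, their errors total at most $kR\zeta=\delta$ per item, and at most $\varepsilon/L^2$ overall. In the proof of Theorem 1, each error enters (4) with coefficient 1 and each cover bound with coefficient at most $L+1$. The theorem therefore holds with $5\varepsilon$ in place of $2\varepsilon$. A failure has probability at most $\varepsilon/|N|$ and costs at most $|N|$ in each inequality. The total additive loss is at most $6\varepsilon$.

It remains to make this loss multiplicative. A class that likes no item satisfies its guarantees trivially. Any other class has $\mathsf{share}_i\ge1/k$, so
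$$
\mathbb E[\mathsf{usw}(X)]\ge\mathbb E[V_i(X)]\ge\alpha_L/k-6\varepsilon.
$$
Taking $\varepsilon$ to be a sufficiently small constant multiple of $1/k$ makes $6\varepsilon$ an arbitrarily small fraction of both expectations. ∎

### B Omitted Material from Section 4

*Proof of Lemma 3.* First consider $g$ agents whose loads are all at least $x$. Present $g$ items, each liked by exactly the remaining agents of this group. After each item, remove a remaining agent who has gained least from these items. Matching each item to the agent removed after it gives a perfect matching.

Let $G_b$ be the total gain of the first $b$ removed agents. Every agent remaining after step $b$ has gained at least $G_b-G_{b-1}$ by then. Since only $b$ items have arrived,
$$
(g-b+1)G_b\le b+(g-b)G_{b-1}.
$$
By induction,
$$
G_b\le b-(g-b)H_b,\qquad\text{where }H_b=\sum_{j=g-b+1}^{g}\frac1j\ge\ln\frac{g+1}{g-b+1}.
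$$
Take $b=\lceil(g+1)(1-e^{x-1})\rceil$. If $b\le g$, then $H_b\ge1-x$, and the total gain is at most $G_b+(g-b)(1-x)\le b$. If $b>g$, the gain is trivially at most $b$. In both cases it is at most $g(1-e^{x-1})+2$.

For a general nonempty $S$, partition $[0,1]$ into $\lceil\sqrt{|S|}\rceil$ equal intervals, and group the agents by load. Apply the construction to each group, with $x$ the left endpoint of its interval. The function $e^{x-1}$ is 1-Lipschitz on $[0,1]$, so the rounding errors and additive constants total $O(\sqrt{|S|})$. ∎
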